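# Beyond Affine Maximizers in Adword Auctions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Iyengar and Kumar that there are deterministic, incentive compatible, individually rational adword auctions that are not affine maximizers. The proof works for $n\ge m\ge 2$, where $n$ is the number of bidders and $m$ is the number of slots, with arbitrary positive click-through-rates and arbitrary non-negative slot dependent valuations. The mechanism charges nothing. It starts from a fixed assignment and rotates the slots if all their holders gain. The rotation takes place on an orthant, whereas an affine score that depends on the bids separates two outcomes by a hyperplane. Next, we discuss two variants. In the first, for $n=m=2$, each bidder can obtain either slot whatever her opponent bids. In the second, for all $n\ge m\ge2$, every matching occurs.

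## 1 Introduction

A search engine sells the advertising slots on a result page by auction. What a click is worth to an advertiser may depend on the slot in which her link appears, so her private information is a vector. The standard way to elicit such a vector truthfully is to use an *affine maximizer*, which selects the assignment with the largest weighted social surplus after adding a constant to each assignment. It is natural to ask whether the auctioneer has any other choice. Iyengar and Kumar (2006, Theorem 1) showed that she does. The contributions of this paper are as follows.

(a) We prove their theorem in a few lines, for all $n\ge m\ge 2$ and all positive click-through-rates. The proof uses no prices, no characterization of incentive compatibility and no outside result. It excludes a class of affine maximizers wider than theirs. See §2.

(b) We show that the conclusion depends neither on the veto that our mechanism gives the bidders (for $n=m=2$) nor on its having only two outcomes (for all $n\ge m\ge2$). These variants are not needed for (a). See §3.

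Our mechanisms are counterexamples, and we make no claim about their revenue or efficiency. For $n\ge 3$ we do not construct a single mechanism with both features in (b).

We review earlier work in §1.1. The model and the proof are in §2, the variants are in §3, and §4 concludes.

### 1.1 Previous Literature

Roberts (1979) proved that, with unrestricted valuations and at least three attainable outcomes, every dominant strategy implementable rule is an affine maximizer. Lavi et al. (2003) study how far this extends to auction domains.

Iyengar and Kumar (2006) prove their theorem in three steps. They first characterize incentive compatibility by bidder dependent slot prices, using the convexity of the indirect utility. They then compute the prices of an affine maximizer and observe that these are piecewise linear. Finally, they exhibit a rule for two bidders and two slots whose prices are power functions. Individual rationality comes from a separate shift of the prices.

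Non-linear threshold rules also appear in the characterization of two-player scheduling mechanisms by Christodoulou et al. (2008). Marchant and Mishra (2015) treat two outcomes in general. They show that a range condition makes every implementable rule a generalized utility maximizer, and that in unbounded domains an independence condition makes it an affine maximizer. These two papers are the closest later work that we know.

The rule that we use is not new. For two bidders it is Gale's top trading cycle rule (Shapley and Scarf, 1974), whose incentive compatibility is due to Roth (1982). It is also the moneyless analogue of the posted price trade of Hagerty and Rogerson (1987). That voting between two outcomes is truthful, and escapes Roberts' theorem, is folklore. Our contribution is to observe that a unanimous vote proves the adword theorem with none of the three steps above. The rule in §3.2 is likewise borrowed from assignment without money; see the hierarchical exchange rules of Pápai (2000) and the bipolar serial dictatorships of Bogomolnaia et al. (2005).

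**Notation**

Vectors and matrices are in boldface. We write $\mathbf v_{-i}$ for the bids of everyone except bidder $i$, $\mathbf e_i$ for the $i$-th unit vector and $\mathbf 1$ for the all-ones vector. For a real number $t$, we put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

## 2 Adword Auction Model

We use the model of Iyengar and Kumar (2006), with $n$ bidders and $m$ slots, $n\ge m\ge2$. In slot $j$, bidder $i$ has a known click-through-rate $c_{ij}>0$ and a private value per click $v_{ij}$. Her type $\mathbf v_i$ can be any vector in $\mathbb R^m_+$.

A *matching* is a matrix $\mathbf Y\in\{0,1\}^{n\times m}$ that gives every slot to exactly one bidder and every bidder at most one slot. We write $\mathcal M_{nm}$ for the set of matchings. The value of $\mathbf Y$ to bidder $i$ is

$$V_i(\mathbf Y)=\sum_{j=1}^m c_{ij}v_{ij}Y_{ij}\ \ge 0 .$$

A deterministic direct mechanism consists of an allocation rule $\mathbf X:\mathbb R_+^{n\times m}\to\mathcal M_{nm}$ and a payment rule $\mathbf T:\mathbb R_+^{n\times m}\to\mathbb R^n$. Utility is value minus payment. We require two properties.

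1. Incentive compatibility (IC): whatever the others bid, each bidder maximizes her utility by bidding her type.
2. Individual rationality (IR): whatever the others bid, a truthful bidder has non-negative utility.

### 2.1 Affine maximizers

Let $\mathcal R$ be the range of $\mathbf X$. Call a bidder *active* if she has a slot in some matching in $\mathcal R$.

**Definition 1** (Affine maximizer). *The rule $\mathbf X$ is an affine maximizer if there are real weights $w_1,\dots,w_n$, with $w_i\neq0$ for at least one active bidder, and a function $r:\mathcal R\to\mathbb R$ such that, for every $\mathbf v$, the matching $\mathbf X(\mathbf v)$ maximizes the score*

$$\sum_{i=1}^n w_iV_i(\mathbf Y)+r(\mathbf Y)\qquad\text{over }\mathbf Y\in\mathcal R. \tag{1}$$

The condition on the weights says that the score depends on the bids. Some such condition is necessary, since every rule maximizes the zero score.

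Every affine maximizer of Iyengar and Kumar satisfies Definition 1. They maximize over all of $\mathcal M_{nm}$ with $r(\mathbf Y)=\sum_{i,j}r_{ij}Y_{ij}$, and all their weights are non-zero because their payments divide by them. Definition 1 also covers maximization over $\mathcal M_{nm}$ with non-negative weights that are not all zero, since a bidder of positive weight wins a slot by bidding enough for it.

Constant rules and dictatorships are affine maximizers under Definition 1. Hence they cannot be used to prove the theorem below.

### 2.2 Affine maximizers vs unanimous rotation

**Example 1.** Let $\sigma(i)=i+1$ for $i<m$, and let $\sigma(m)=1$. The matching $\mathbf A$ puts each bidder $i\le m$ in slot $i$, and the matching $\mathbf B$ puts her in slot $\sigma(i)$. Her reported gain from the rotation is

$$x_i=V_i(\mathbf B)-V_i(\mathbf A)=c_{i\sigma(i)}v_{i\sigma(i)}-c_{ii}v_{ii}.$$

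The mechanism chooses $\mathbf B$ if $x_i>0$ for all $i\le m$, and chooses $\mathbf A$ otherwise. Nobody pays. ∎

With two slots, bidders 1 and 2 simply swap if both want to.

**Theorem 1.** *For all $n\ge m\ge2$ and all positive click-through-rates, the deterministic direct mechanism of Example 1 is IR and IC and is not an affine maximizer.*

**Proof:** Values are non-negative and payments are zero, so the mechanism is IR. Fix the bids of all bidders but one. Either her bid cannot affect the outcome, or bidding truthfully selects whichever of $\mathbf A$ and $\mathbf B$ she prefers. So the mechanism is IC.

Suppose that the rule maximizes (1). The score of $\mathbf B$ minus the score of $\mathbf A$ is the affine function

$$L(\mathbf x)=w_1x_1+\dots+w_mx_m+r(\mathbf B)-r(\mathbf A).$$

Since $\sigma(i)\ne i$, every $\mathbf x\in\mathbb R^m$ arises from some bids. Let $\mathbf z$ be any of $\mathbf 0,\mathbf e_1,\dots,\mathbf e_m$. Then $\mathbf z$ has a zero coordinate, so the rule chooses $\mathbf A$ at $\mathbf z$, and it chooses $\mathbf B$ at $\mathbf z+\varepsilon\mathbf 1$ for every $\varepsilon>0$. Hence

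$$L(\mathbf z)\le 0\le L(\mathbf z+\varepsilon\mathbf 1). \tag{2}$$

Letting $\varepsilon\to0$ gives $L(\mathbf z)=0$. Thus $w_i=L(\mathbf e_i)-L(\mathbf 0)=0$ for every $i\le m$. These are all the active bidders, which contradicts Definition 1. ∎

Tie-breaking plays no role here. Each point $\mathbf z$ lies in the closure of both open sets $\{\text{all }x_i>0\}$ and $\{\text{some }x_i<0\}$. We therefore obtain $L(\mathbf z)=0$ even if (1) is maximized only on a dense set of bids.

## 3 Two variants

Example 1 has two outcomes, as does the example of Iyengar and Kumar. Unlike theirs, it lets a bidder block the rotation however much the others gain. In this section we remove each of these features in turn.

### 3.1 A mechanism without a veto

**Example 2.** Let $n=m=2$, and keep the notation of Example 1. Choose $\mathbf B$ if $2x_1+x_2>0$ and $x_1+2x_2>0$, and choose $\mathbf A$ otherwise. For bidder $i$ with opponent $k$, put

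$$\theta_i=\max\{-2x_k,\,-x_k/2\}.$$

Bidder $i$ pays $\theta_i^+$ if $\mathbf B$ is chosen and $\theta_i^-$ if $\mathbf A$ is chosen. ∎

**Proposition 1.** *For $n=m=2$, the mechanism of Example 2 is IR and IC and is not an affine maximizer. Each bidder can obtain either slot, whatever her opponent bids.*

**Proof:** The rule chooses $\mathbf B$ exactly when $x_i>\theta_i$, and $\theta_i$ is a finite number that does not depend on the bid of $i$. So she can obtain either outcome. Her utility from $\mathbf B$ exceeds her utility from $\mathbf A$ by her true gain minus $\theta_i$. Truthful bidding therefore selects the better outcome, which gives IC. One of the two outcomes is free, which gives IR.

If the rule maximizes (1), then (2) holds at $\mathbf z=(0,0)$, $(2,-1)$ and $(-1,2)$. Thus $L$ vanishes at three non-collinear points, and $w_1=w_2=0$. ∎

The prices in Example 2 are piecewise linear. So the test used by Iyengar and Kumar would not detect that this rule is not an affine maximizer.

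### 3.2 A mechanism that attains every matching

**Example 3.** Add dummy slots $m+1,\dots,n$, which are worth zero to everyone and stand for being unassigned. A bidder's *favorite* in a set of slots is the one with the largest reported value $c_{ij}v_{ij}$, with ties going to the highest index.

The bidders take turns, and each receives her favorite among the remaining slots. The order is $1,2,3,\dots,n$ if slot 1 is bidder 1's favorite among all slots, and is $2,1,3,\dots,n$ otherwise. Nobody pays. ∎

**Proposition 2.** *For all $n\ge m\ge2$, the mechanism of Example 3 is IR and IC, has range $\mathcal M_{nm}$, and is not an affine maximizer.*

**Proof:** IR holds because there are no payments. A bidder other than 1 cannot affect the set from which she chooses, so truthful bidding is optimal for her.

Now consider bidder 1, and let $k$ be bidder 2's favorite among all slots. Whatever bidder 1 bids, she receives slot 1 or a slot other than $k$. If slot 1 is her true favorite, truthful bidding obtains it. Otherwise truthful bidding obtains her best slot other than $k$. This is at least as good as slot 1: if $k\ne1$, then slot 1 is available to her, and if $k=1$, then her overall favorite is. This proves IC.

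Given a matching $\mathbf Y$, let each assigned bidder bid a positive amount for her own slot, and let all other bids be zero. Each assigned bidder then takes her own slot, and the other $n-m$ bidders take the dummy slots. So the outcome is $\mathbf Y$, and the range is $\mathcal M_{nm}$.

Finally, suppose that the rule maximizes (1) with $w_i\ne0$. Fix the other bids, and let bidder $i$ bid $t$ for a slot $j\le m$ and zero for the rest. The score is $w_ic_{ij}tY_{ij}$ plus terms that do not depend on $t$. So, for large $t$, she must receive slot $j$ if $w_i>0$, and must not receive it if $w_i<0$.

The bids in the previous paragraph but one, taken for a matching with $Y_{ij}=1$, rule out $w_i<0$. Now let $w_i>0$. If $i\ne1$, she cannot win slot 1 when bidder 1 bids a positive amount for slot 1 alone. If $i=1$, she cannot win slot 2 by bidding for it alone when bidder 2 does the same. Both cases give a contradiction. ∎

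## 4 Conclusion

With at least two slots and arbitrary non-negative slot dependent valuations, a unanimous vote between two matchings is a truthful, individually rational adword auction. It is not an affine maximizer because the boundary of an orthant does not lie in a hyperplane. This proves the theorem of Iyengar and Kumar without any analysis of prices. The conclusion persists when every matching must occur and, for two bidders and two slots, when neither bidder has a veto.
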